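\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{thmtools,thm-restate}
\DeclareMathOperator{\bias}{Bias}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\qmin}{q_{\mathrm{min}}}

\begin{document}
\title{The Futility of Bias-Free Search from a Single Random Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Monta\~nez et al.\ showed that an unbiased search algorithm succeeds, per query, exactly as often as uniform sampling. They also showed that bias is conserved, and that favorable resources, targets and distributions are scarce. We prove all seven of their theorems by considering one event: that a point drawn at a random step of the search lies in the target. The probability of this event gives the Futility theorem. Conditioning it on the resource, the target or the distribution, and applying Markov's inequality, gives the rest. No auxiliary lemmas or binomial identities are needed. Separately, we improve their bound on favorable biasing distributions from inverse-linear to exponential.
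\end{abstract}

\section{Introduction}

Suppose a friend spends an afternoon combing a beach for a lost ring, and you photograph her once, at a random moment. Her route may be elaborate, changing with every beep of her metal detector. Still, the expected share of her time spent on the right patch of sand is just the chance that your photograph shows her there. Now suppose that the ``right'' patch is picked by lottery after the photograph is taken. Her chance of standing on it is then the same as anyone's, however skilled she is.

These two observations are the core of our proofs of the results of Monta\~nez, Hayase, Lauw, Macias, Trikha and Vendemiatti~\cite{futility}. The first gives their main theorem, the Futility of Bias-Free Search, and the second gives their Conservation of Bias. We keep their definitions and add no hypotheses.

The size of the simplification should be stated plainly. The Futility theorem is close to a definition, and its original proof is already short. For that theorem alone our saving is small: one display replaces a chain of seven equalities and the imported lemma behind it, but the underlying fact is still the law of total probability. The larger saving is in the results as a whole. The three lemmas of~\cite{futility} and both of its computations with binomial coefficients disappear, and the other six theorems become short consequences of the main identity.

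\section{Related Work}

Monta\~nez~\cite{famine} introduced the search framework and proved that expected per-query success equals single-query success under an averaged distribution. This is Lemma~1 of~\cite{futility}, quoted there without proof, and it supplies the substitution on which the original proof of Futility turns. Sam et al.~\cite{sam} call a success metric \emph{decomposable} if it has such a representation, and extend Futility and several scarcity bounds to all such metrics. The use of Markov's inequality for the scarcity bounds is taken from~\cite{futility}.

The closest later treatments are those of Lauw et al.~\cite{lauw} and Bashir et al.~\cite{bashir}. Both list ``expected success minus the uniform baseline'' among the expressions defining bias. With that definition Futility is immediate, and we do not claim to be shorter. Its agreement with the original definition, however, rests on the lemma just mentioned, and our proof includes that step. Lauw et al.\ also remark that per-query success refers to a uniformly sampled time step. We turn this remark into a random variable, whose distribution is the \emph{inductive orientation} of Bashir et al.

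Conservation results of this kind go back to Schaffer~\cite{schaffer} and to Wolpert and Macready~\cite{nfl}. H\"aggstr\"om~\cite{haggstrom} explained the No Free Lunch theorem as a consequence of independence, and our proof of conservation follows his point of view. Averaging over a uniformly chosen distribution appears in the work of Dembski and Marks~\cite{dembski}. Our exponential bound uses a comparison of integrated tails with those of an exponential variable, a standard device in reliability theory; see Klefsj\"o~\cite{klefsjo}.

\section{The Search Framework}

\subsection{The Search Problem}
A problem $(\Omega,t,f)$ consists of a finite search space $\Omega$, a nonempty target $t\subseteq\Omega$, and an information resource $f$, such as a dataset or a fitness function. We write $\bm t$ for the indicator vector of $t$, and set $k=|t|$ and $p=k/|\Omega|$. Thus $p$ is the success probability of one uniform query.

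\subsection{The Search Algorithm}
At step $i$, an algorithm $\A$ forms a distribution $P_i$ on $\Omega$, queries a point drawn from it, and records what $f$ says about that point. It may use its history and its own randomness, but it has no direct access to the target. A \emph{run} produces $P_1,\dots,P_N$, where $N\ge1$ is finite and may be random. Throughout, $\A$ is fixed and arbitrary.

\subsection{Measuring Performance}
Let $\E_f$ denote expectation over a run on the resource $f$. The expected per-query probability of success and the averaged distribution are
\begin{equation}\label{eq:defs}
 q(t,f)=\E_f\Bigg[\frac1N\sum_{i=1}^N P_i(t)\Bigg],
 \qquad
 \overline P_f=\E_f\Bigg[\frac1N\sum_{i=1}^N P_i\Bigg].
\end{equation}
For a random resource $F\sim\D$, the per-query probability of success marginalized over resources is $\Pr(\omega\in t;\A)=\E_{\D}[q(t,F)]$.

\section{Main Results}

This section states the results, and the Appendix proves them. Theorems~\ref{thm:futility}--\ref{thm:distributions} are the seven theorems of~\cite{futility}, grouped by the argument that yields them. We take $\qmin>0$ throughout, since the bounds divide by it.

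\begin{definition}[Bias, as in~\cite{futility}]
For a distribution $\D$ on resources and $F\sim\D$,
\[
 \bias(\D,\bm t)=\E_{\D}\big[\bm t^\top\overline P_F\big]-p.
\]
For a finite nonempty set $\B$ of resources, $\bias(\B,\bm t)$ is the bias of the uniform distribution on $\B$.
\end{definition}

\begin{definition}[Probe]
Draw $F\sim\D$ and run $\A$ on $F$ to completion. Then, with fresh randomness, choose $I$ uniformly from $\{1,\dots,N\}$ and draw $X$ from $P_I$. We call $X$ the \emph{probe}.
\end{definition}

\begin{restatable}[Futility of Bias-Free Search]{theorem}{futility}\label{thm:futility}
For every target $t$ and every distribution $\D$ on resources,
\[
 \Pr(\omega\in t;\A)=\Pr(X\in t)=p+\bias(\D,\bm t).
\]
In particular, $\bias(\D,\bm t)=0$ implies $\Pr(\omega\in t;\A)=p$.
\end{restatable}
\noindent
The last sentence is the main theorem of~\cite{futility}, numbered~4 there. The identity says that $p+\bias$ is the probability of an event, so we may compute it by conditioning on whatever is convenient. We condition first on the resource.

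\begin{restatable}[Scarcity of Favorable Resources]{theorem}{resources}\label{thm:resources}
For $F\sim\D$,
\[
 \Pr\big(q(t,F)\ge\qmin\big)\le\frac{p+\bias(\D,\bm t)}{\qmin}.
\]
In a finite set $\B$, the proportion of resources $f$ with $q(t,f)\ge\qmin$ is at most $(p+\bias(\B,\bm t))/\qmin$.
\end{restatable}
\noindent
These are Theorems~1 and~3 of~\cite{futility}. Setting the bias to zero gives their Corollaries~1, 3 and~5. Next we make the target random.

\begin{restatable}[Conservation of Bias and Scarcity of Targets]{theorem}{targets}\label{thm:targets}
Let $\tau_k$ be the family of $k$-element subsets of $\Omega$. For every $\D$,
\[
 \sum_{t\in\tau_k}\bias(\D,\bm t)=0
\]
and
\[
 \frac{|\{t\in\tau_k:\bias(\D,\bm t)\ge\qmin\}|}{|\tau_k|}
 \le\frac{p}{p+\qmin}\le\frac{p}{\qmin}.
\]
\end{restatable}
\noindent
These are Theorems~2 and~5 of~\cite{futility}. They describe the lottery on the beach: a target chosen independently of the probe cannot reward skill. Finally we make the distribution random.

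\begin{restatable}[Bias Over Distributions]{theorem}{distributions}\label{thm:distributions}
Let $\mathcal P$ be the simplex of distributions on a finite set $\B$, with its $(|\B|-1)$-dimensional Lebesgue measure $\mu$. Let $\mathcal G=\{\D\in\mathcal P:\bias(\D,\bm t)\ge\qmin\}$. Then
\[
 \int_{\mathcal P}\bias(\D,\bm t)\,\mathrm d\mu(\D)=\mu(\mathcal P)\bias(\B,\bm t)
\]
and
\[
 \frac{\mu(\mathcal G)}{\mu(\mathcal P)}
 \le\frac{p+\bias(\B,\bm t)}{p+\qmin}
 \le\frac{p+\bias(\B,\bm t)}{\qmin}.
\]
\end{restatable}
\noindent
These are Theorems~7 and~6 of~\cite{futility}. They hold because a resource drawn from a uniformly random distribution is itself uniformly random. Only Corollaries~2 and~4 of that paper remain.

\begin{restatable}[Geometric Divergence and Total Conservation]{corollary}{remaining}\label{cor:remaining}
If $\theta$ is the angle between $\bm t$ and $\E_{\D}[\overline P_F]$, then
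\[
 \Pr\big(q(t,F)\ge\qmin\big)\le\frac{\sqrt k\cos\theta}{\qmin}.
\]
Also, $\sum_{t\in\tau_k}\int_{\mathcal P}\bias(\D,\bm t)\,\mathrm d\mu(\D)=0$.
\end{restatable}
\noindent
Our last result goes beyond~\cite{futility}, and none of the results above depends on it.

\begin{restatable}[Exponential Famine of Biasing Distributions]{theorem}{expfamine}\label{thm:exp}
In the setting of Theorem~\ref{thm:distributions}, suppose that $m=p+\bias(\B,\bm t)$ is positive. Then
\[
 \frac{\mu(\mathcal G)}{\mu(\mathcal P)}\le\exp\Big(1-\frac{p+\qmin}{m}\Big).
\]
\end{restatable}
\noindent
Since $e^{1-x}\le1/x$ for $x>0$, this is never weaker than the bound in Theorem~\ref{thm:distributions}. For an unbiased set $\B$ it replaces $p/\qmin$ by $e^{-\qmin/p}$.

\section{Examples}

\subsection{Stopping Early}
The probe has to be a fresh draw. Let $\Omega=\{0,1\}$ and $t=\{1\}$. Let $\A$ query uniformly, stopping if its first query is $1$ and otherwise making exactly one more. Every $P_i$ is uniform, so the bias is zero and $\Pr(X\in t)=\frac12$. The point actually queried at a uniformly chosen step, however, lies in $t$ with probability $\frac12\cdot1+\frac14\cdot\frac12=\frac58$. The fresh draw is what matches~\eqref{eq:defs} under every stopping rule.

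\subsection{Following a Hint}
Let $\Omega=\B=\{1,\dots,n\}$ and $t=\{1\}$, and let $\A$ make a single query at the point named by its resource. Then $p=1/n$, the set $\B$ is unbiased, and $\Pr(X\in t)=\D(1)$. For $\qmin=\lambda p$ with $\lambda>0$ fixed and $n>1+\lambda$,
\[
 \frac{\mu(\mathcal G)}{\mu(\mathcal P)}
 =\Big(1-\frac{1+\lambda}{n}\Big)^{n-1}\longrightarrow e^{-1-\lambda}
 \qquad(n\to\infty),
\]
by~\eqref{eq:corner} below. The bound stated in~\cite{futility} is $1/\lambda$. Theorem~\ref{thm:exp} gives $e^{-\lambda}$, which is within a factor of $e$ of the limit.

\section{Conclusion}

Bias is the amount by which a random probe of a search beats a uniform guess. Read this way, Futility is the case in which that amount is zero, conservation is the independence of a random target from the probe, and each famine theorem of~\cite{futility} is Markov's inequality for a conditional probability of the same event. For biasing distributions, the shape of the simplex gives an exponential bound as well.

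\section{Appendix: Proofs}

Theorems~\ref{thm:futility}--\ref{thm:distributions} use only the law of total probability and Markov's inequality: $\Pr(Y\ge s)\le\E[Y]/s$ for $Y\ge0$ and $s>0$.

\futility*
\begin{proof}[of Theorem~\ref{thm:futility}]
Given the run, $X$ has distribution $\frac1N\sum_iP_i$. So the two quantities in~\eqref{eq:defs} are the probability that $X\in t$ and the distribution of $X$, each given $F=f$. That is,
\[
 q(t,F)=\Pr(X\in t\mid F)=\bm t^\top\overline P_F.
\]
Take expectations over $F\sim\D$. \qed
\end{proof}

\resources*
\begin{proof}[of Theorem~\ref{thm:resources}]
By Theorem~\ref{thm:futility}, the nonnegative variable $q(t,F)$ has mean $p+\bias(\D,\bm t)$. Apply Markov's inequality. For the second claim, let $\D$ be uniform on $\B$. \qed
\end{proof}

\targets*
\begin{proof}[of Theorem~\ref{thm:targets}]
Choose $T$ uniformly from $\tau_k$, independently of $X$. Each fixed point lies in $T$ with probability $p$, so $\Pr(X\in T)=p$. By independence and Theorem~\ref{thm:futility},
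\[
 \Pr(X\in T\mid T)=p+\bias(\D,\bm T).
\]
This nonnegative variable therefore has mean $p$, which is the first claim. Markov's inequality at $p+\qmin$ gives the second. \qed
\end{proof}

\distributions*
\begin{proof}[of Theorem~\ref{thm:distributions}]
Choose $D$ uniformly from $\mathcal P$, draw $F\sim D$, and probe a run on $F$. Permuting $\B$ preserves the law of $D$, so $F$ is uniform on $\B$. The run depends on $D$ only through $F$, so Theorem~\ref{thm:futility} applies both with and without conditioning on $D$:
\[
 \Pr(X\in t\mid D)=p+\bias(D,\bm t),\qquad
 \Pr(X\in t)=p+\bias(\B,\bm t).
\]
The second quantity is the mean of the first, which gives the integral identity. Markov's inequality at $p+\qmin$ gives the bound. \qed
\end{proof}

\remaining*
\begin{proof}[of Corollary~\ref{cor:remaining}]
The vector $v=\E_{\D}[\overline P_F]$ is the distribution of $X$, so $\|v\|\le1$ and $\cos\theta\ge0$. The numerator in Theorem~\ref{thm:resources} is thus $\bm t^\top v=\sqrt k\,\|v\|\cos\theta\le\sqrt k\cos\theta$. For the second claim, integrate the identity of Theorem~\ref{thm:targets} over $\mathcal P$. \qed
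\end{proof}

\expfamine*
\begin{proof}[of Theorem~\ref{thm:exp}]
Let $n=|\B|$ and $c=p+\qmin-m$. The asserted bound is $e^{-c/m}$, so we may assume $c\ge0$. Let $D$ be uniform on $\mathcal P$. For $0\le u<1$, the distributions giving $f$ mass at least $u$ form a copy of $\mathcal P$ scaled by $1-u$. Hence
\begin{equation}\label{eq:corner}
 \Pr\big(D(f)\ge u\big)=(1-u)^{n-1}.
\end{equation}
Write $x_+=\max(x,0)$. If $c\le nm$, then
\[
 \E\big[(nmD(f)-c)_+\big]
 =\int_c^{nm}\Big(1-\frac{y}{nm}\Big)^{n-1}\mathrm dy
 =m\Big(1-\frac{c}{nm}\Big)^{n}\le me^{-c/m}.
\]
If $c>nm$, the expectation is zero and the same bound holds. By Theorem~\ref{thm:futility}, the nonnegative weights $w_f=q(t,f)/(nm)$ sum to one, and
\[
 Y:=p+\bias(D,\bm t)=\sum_{f\in\B}w_f\cdot nmD(f).
\]
Convexity of $x\mapsto(x-c)_+$ now gives $\E[(Y-c)_+]\le me^{-c/m}$. Finally, $D\in\mathcal G$ implies $(Y-c)_+\ge m$, so Markov's inequality gives $\Pr(D\in\mathcal G)\le e^{-c/m}$. \qed
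\end{proof}

\end{document}
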